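# Which Transition Models Reduce to Single-State Inference? A Classification by Margin Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which transition costs sequential inference over an exponentially large state space reduces to polynomially many single-state problems. Fern (2009) gave such a reduction when all state changes cost the same, and a hardness result for one richer model. We answer the question, for black-box reductions, for every transition cost. The answer depends on one function of the transition matrix, its *margin rank*, whose limit at margin zero is the tropical rank of the matrix with the diagonal removed. Read at three scales, this function determines whether polynomially many solver calls suffice for exact inference, for additive approximation, and for estimating the partition function. Our algorithms only ask the solver about one constant segment between two given states. Our lower bounds are unconditional, and hold even if the reduction may add arbitrary costs to the solver's objective. The three resulting classes are distinct, and the smallest already contains models with no compact clustered or factorized form. We also show that the quadratic number of calls in Fern's reduction is optimal.

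## 1. Introduction

When states are propositionally or relationally factored, the Viterbi algorithm is too expensive because it enumerates them. Often, however, a good solver is available for a single state. Fern (2009) showed how to use one in the *simple-transition model* (STM), where every change of state has the same cost. There, a minimum-cost sequence of length $T$ can be found with $O(T^2)$ calls to a solver for *single-state minimization* (SSM). Fern also proved that inference becomes NP-hard, even given efficient SSM, when transitions are charged by the number of variables that change. Finding richer tractable transition structures was left as future work.

In this paper we locate the boundary among all transition costs, assuming no symmetry, sparsity or factored form. There turns out to be only one obstruction. It is a large set of pairs $(x_i,y_i)$ such that, under suitable evidence, each $x_i$ is the best predecessor of $y_i$ by a margin $\gamma$. We call the largest size of such a set the margin rank $\rho_\gamma$. Exact inference reduces to single-state problems precisely when $\max_\gamma\rho_\gamma$ is polynomial. An additive approximation scheme exists precisely when $\rho_\gamma$ is polynomial in $1/\gamma$ and the number of state variables. The partition function can be estimated precisely when $\inf_\gamma e^\gamma\rho_\gamma$ is polynomial.

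The algorithms rest on the fact that small margin rank helps twice. It implies that the message passed from one time step to the next is determined by a few states. Applied to the transposed matrix, it implies that a proposed message can be checked at all states by evaluating the true message at a few. As a result, a solver that can only perform the update step of block coordinate descent or block Gibbs sampling is, up to a polynomial, as useful as one that accepts arbitrary extra costs.

Our measure of complexity is the number of solver calls. Between calls the algorithms solve problems about the known transition matrix, and these may be expensive if the matrix is unstructured. Section 6 gives a model, far from simple, for which the whole computation takes polynomial time.

Section 2 defines the problems and the solver calls. Section 3 introduces margin rank and states the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 applies the theorem to particular models, and Section 7 discusses related work.

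## 2. Problem Setup

Let $\mathcal Y$ be a set of $N\ge3$ states and let $n=\lceil\log_2N\rceil$. The cost of a state sequence $S=(s_1,\dots,s_T)$ is

$$C(S)=\sum_{1\le t\le T}c_t(s_t)+\sum_{1<t\le T}d(s_{t-1},s_t).$$

The transition cost $d:\mathcal Y\times\mathcal Y\to\mathbb R$ is known to the algorithm, and we write $\Delta=\max|d|$. The atemporal costs $c_t:\mathcal Y\to\mathbb R$ come from the observations. They are arbitrary and are accessible only through a solver. We study three tasks.

- *Exact inference:* find a sequence of minimum cost.
- *Approximate inference:* find a sequence whose cost exceeds the minimum by at most $\epsilon$.
- *Partition function estimation:* estimate $Z=\sum_Se^{-C(S)}$ within a factor $1\pm\epsilon$.

Here $0<\epsilon\le1$. Randomized algorithms must succeed with probability at least $3/4$ on every input.

Let $d^\circ$ equal $d$ off the diagonal and $+\infty$ on it. The symbol $\bot$ denotes a missing neighbor, with $d^\circ(\bot,s)=d^\circ(s,\bot)=0$. The cost of changing from $r$ to $s$, holding $s$ during times $i,\dots,j$, and then changing to $y$ is

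$$F_{i,j}(r,s,y)=d^\circ(r,s)+\sum_{i\le t\le j}c_t(s)+(j-i)\,d(s,s)+d^\circ(s,y).$$

**Definition 1 (Solver Calls).**

- *A* local call *specifies $i\le j$ and $r,y\in\mathcal Y\cup\{\bot\}$. It returns $\min_sF_{i,j}(r,s,y)$ and a minimizer.*
- *A* soft call *with tolerance $\eta$ has the same arguments. As requested, it returns either $\sum_se^{-F_{i,j}(r,s,y)}$ within a factor $1\pm\eta$, or an independent sample $s$ with probability proportional to $e^{-F_{i,j}(r,s,y)}$.*
- *A* general call *specifies weights $\lambda_1,\dots,\lambda_T\ge0$ and any* side term *$h:\mathcal Y\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It returns $\min_s[h(s)+\sum_t\lambda_tc_t(s)]$ and a minimizer.*

*Ties are broken by a fixed order on $\mathcal Y$.*

General calls include local calls, and they include SSM on any sequence formed from the observations. They also allow a reduction to clamp variables, add clauses or perturb costs.

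**Example 1.** *In an STM, $d(s,s)=0$ and $d(s,y)=K>0$ for $s\ne y$. A local call is then SSM with at most two states excluded. If transitions are described by weighted logical formulas, a local call adds those formulas to the SSM instance, with the values of $r$ and $y$ substituted.*

## 3. The Margin Rank of a Transition Model

**Definition 2 (Margin Rank).** *Let $\gamma>0$. Pairs $(x_1,y_1),\dots,(x_k,y_k)$ with $x_i\ne y_i$ form a* $\gamma$-matching *if there are real numbers $a_1,\dots,a_k$ such that*

$$a_j+d^\circ(x_j,y_i)\ge a_i+d^\circ(x_i,y_i)+\gamma\qquad\text{for all }j\ne i.$$

*The* margin rank *$\rho_\gamma$ is the largest size of a $\gamma$-matching. We put*

$$\rho=\max_{\gamma>0}\rho_\gamma,\qquad \kappa=\inf_{\gamma>0}e^\gamma\rho_\gamma.$$

With $b_i=-a_i-d(x_i,y_i)$, the condition becomes

$$a_i+d^\circ(x_i,y_i)+b_i=0,\qquad a_j+d^\circ(x_j,y_i)+b_i\ge\gamma\quad(j\ne i).\tag{1}$$

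Thus transposing $d$ does not change $\rho_\gamma$. The $x_i$ must be distinct, as must the $y_i$, and $(x,y),(y,x)$ is always a $\gamma$-matching. Hence $2\le\rho_\gamma\le N$. Although we do not need this fact, $\rho$ is the tropical rank of $d^\circ$: the largest order of a square submatrix with a unique cheapest perfect matching of finite cost (Develin, Santos, & Sturmfels, 2005).

**Theorem 1.** *The following hold for every transition cost $d$. The lower bounds apply to randomized algorithms and hold already for $T=2$.*

*(a) Exact inference can be done deterministically with $O(\rho^3T^2)$ local calls, or with $O(\rho T^2)$ general calls. It requires at least $\rho/8-1/2$ general calls.*

*(b) Approximate inference can be done with $O(n\rho_\gamma^5T^2)$ local calls, where $\gamma=\epsilon/(T\ln(64TN^2))$. It requires at least $\rho_{2\epsilon}/8-1/2$ general calls.*

*(c) The partition function can be estimated with $\tilde O(\kappa^2n^3T^4(\Delta+1)/\epsilon^2)$ soft calls of tolerance $\epsilon/(12T)$. For $\epsilon=1/2$ it requires at least $\kappa^{1/3}/12$ general calls.*

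Here $\tilde O$ hides a factor logarithmic in $T(\Delta+2)$. Part (a) determines the number of general calls for $T=2$ up to a constant factor, separately for each $d$. The theorem yields the classification.

**Corollary 1.** *Consider a family of transition costs indexed by $n$, and use either local calls (soft calls of inverse-polynomial tolerance for item 3) or general calls.*

1. *Exact inference is possible with $\mathrm{poly}(n,T)$ calls if and only if $\rho\le\mathrm{poly}(n)$.*
2. *Approximate inference is possible with $\mathrm{poly}(n,T,1/\epsilon)$ calls if and only if $\rho_\gamma\le\mathrm{poly}(n,1/\gamma)$ for $0<\gamma\le1$.*
3. *If $\Delta\le\mathrm{poly}(n)$, the partition function can be estimated with $\mathrm{poly}(n,T,1/\epsilon)$ calls if and only if $\kappa\le\mathrm{poly}(n)$.*

The condition on $\Delta$ holds whenever the weights $e^{-d}$ are rationals with polynomially many bits. In the rest of this section we prove three lemmas on which the algorithms depend. The first says that a margin is only needed on one side of the diagonal.

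**Lemma 1.** *Suppose that $k$ pairs with $x_i\ne y_i$, and numbers $a_i$, are such that*

$$a_j+d^\circ(x_j,y_i)-a_i-d^\circ(x_i,y_i)$$

*is at least $\Gamma>0$ for $j<i$ and is nonnegative for $j>i$. Then the pairs form a $(\Gamma/k)$-matching. In particular $k\le\rho$.*

*Proof.* Replace $a_j$ by $a_j+j\Gamma/k$. The displayed quantity rises by at least $\Gamma/k$ when $j>i$, and falls by at most $(k-1)\Gamma/k$ when $j<i$. □

The *message* of a function $f:\mathcal Y\to\mathbb R$ is

$$m(y)=\min_s\,[f(s)+d^\circ(s,y)].$$

Fix a minimizer $s_y$ for each $y$. Given $\gamma>0$, say that $s$ *serves* $y$ if $f(s)+d^\circ(s,y)<m(y)+\gamma$.

**Lemma 2.** *If $y$ and $y'$ are drawn independently from any distribution $\nu$ on $\mathcal Y$, then $s_y$ serves $y'$ with probability at least $1/(2\rho_\gamma)$.*

*Proof.* Join distinct $y,y'$ in the support of $\nu$ if $s_y$ serves $y'$ or $s_{y'}$ serves $y$. For an independent set of this graph, the pairs $(s_y,y)$ with the numbers $f(s_y)$ form a $\gamma$-matching.

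Let $V_y$ consist of $y$ and its neighbors. In an infinite sequence of independent draws from $\nu$, the vertex $y$ is the first member of $V_y$ to appear with probability $\nu(y)/\nu(V_y)$. The vertices for which this happens form an independent set, so $\sum_y\nu(y)/\nu(V_y)\le\rho_\gamma$. By Cauchy–Schwarz, $\sum_y\nu(y)\nu(V_y)\ge1/\rho_\gamma$. The left side is the probability that $y$ and $y'$ are equal or adjacent. By symmetry, it is at most twice the probability that $s_y$ serves $y'$. □

**Definition 3 (Test Set).** *Let $g:\mathcal Y\to\mathbb R$ and $\gamma\ge0$. A set $Q\subseteq\mathcal Y$ is a* $\gamma$-test set *for $g$ if, for every state $s$,*

$$\min_{y\in Q}\,[d^\circ(s,y)+g(y)]\le\min_{y\in\mathcal Y}\,[d^\circ(s,y)+g(y)]+\gamma,$$

*with strict inequality when $\gamma>0$.*

**Lemma 3.** *Every $g$ has a $0$-test set of size at most $\rho$, and for $\gamma>0$ a $\gamma$-test set of size at most $2n\rho_\gamma$.*

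*Proof.* We apply the previous lemmas to the transpose of $d$, starting with $Q$ empty.

For $\gamma=0$, while the condition fails for some $s$, add a minimizer $y$ for that $s$. This $y$ is optimal for $s$ and is strictly better for it than all earlier members of $Q$. By Lemma 1 there are at most $\rho$ additions.

For $\gamma>0$, apply Lemma 2 to the uniform distribution on the states for which the condition still fails. It gives one $y$ that repairs at least a $1/(2\rho_\gamma)$ fraction of them. After $2n\rho_\gamma$ such additions at most $Ne^{-n}<1$ remain. □

A test set depends only on $d$ and $g$, so finding one takes no solver calls. Adding $f(s)$ to both sides of its defining inequality and minimizing over $s$ shows that every message $m$ satisfies

$$\min_{y\in Q}\,[m(y)+g(y)]\le\min_{y\in\mathcal Y}\,[m(y)+g(y)]+\gamma,\tag{2}$$

again strictly when $\gamma>0$. We can therefore minimize $m+g$ over all states, for an unknown $m$, by evaluating $m$ on a small set chosen in advance.

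## 4. Inference for Models of Small Margin Rank

This section proves the upper bounds of Theorem 1.

### 4.1 Reduction to Message Compression

A *probe* of $f$ at $y$ returns $m(y)$ and $s_y$, and so reveals $f(s_y)$. For a list $L$ of states whose $f$-values are known, let

$$m_L(y)=\min_{s\in L}\,[f(s)+d^\circ(s,y)],\qquad G(y)=m_L(y)-m(y)\ge0.$$

We call $G$ the *gap*. To *compress* $f$ is to find, using probes, a short list whose gap is small everywhere.

Put $f_1=c_1$. Having compressed $f_t$ to a list $L_t$, define

$$f_{t+1}(y)=c_{t+1}(y)+\min\{f_t(y)+d(y,y),\;m_{L_t}(y)\}.$$

These functions are never tabulated. Unrolling the recursion back to the last change of state gives

$$f_t(s)+d^\circ(s,y)=\min\Big\{F_{1,t}(\bot,s,y),\ \min_{j<t}\ \min_{r\in L_j}\,[f_j(r)+F_{j+1,t}(r,s,y)]\Big\}.\tag{3}$$

So a probe of $f_t$ takes $1+\sum_{j<t}|L_j|$ local calls, with ties resolved in a fixed way. Taking $t=T$ and $y=\bot$ minimizes $f_T$.

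By induction, $f_t(s)$ is the cost of an actual sequence of length $t$ ending in $s$. For the states returned by probes, and for the minimizer of $f_T$, that sequence is recovered by storing the minimizing $(j,r)$. If all gaps are at most $\theta$, induction also shows that $f_t(s)$ exceeds the least cost of such a sequence by at most $(t-1)\theta$. We have proved the following.

**Proposition 1.** *If each compression uses at most $p$ probes and returns a list of length at most $\ell$ with gap at most $\theta$, then $O(p\ell T^2)$ local calls yield a sequence within $(T-1)\theta$ of optimal.*

Both of our compression methods use the steps in Figure 1. The two states found by START are distinct, so $m_L$ is finite everywhere.

```
START
    probe any state y, obtaining s;  probe s, obtaining s'
    L ← {s, s'}

ROUND(γ, ξ)
    g ← ξ − m_L
    Q ← a γ-test set for g, as in Lemma 3
    probe every state in Q
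    y* ← a minimizer of m + g = ξ − G over Q
    if G(y*) > 0, add s_{y*} to L
```

Figure 1: Message compression. The argument $\xi$ is a known real function on states.

### 4.2 Exact Inference

**Proposition 2.** *Any $f$ can be compressed with gap zero to a list of length at most $\rho$, using at most $\rho^2$ probes.*

*Proof.* Run START, and repeat ROUND$(0,0)$ until $G(y^*)=0$. By (2), $y^*$ maximizes $G$ over all states, so the final gap is zero.

Each state put in $L$, including the first two, is optimal at the state whose probe returned it, and is strictly better there than all earlier members of $L$. Lemma 1 gives $|L|\le\rho$. There are at most $\rho-1$ rounds, and hence at most $2+\rho(\rho-1)\le\rho^2$ probes. □

With Proposition 1 this gives $O(\rho^3T^2)$ local calls.

General calls make test sets unnecessary. Minimize $f_t(s)+\min_y[d^\circ(s,y)-m_L(y)]$ over $s$. For a minimizing pair $(s,y)$, the state $y$ maximizes $G$ and $s$ attains $m(y)$, so this performs a whole round. By (3) it takes one general call for each of the $t$ possible starts of the last segment, because the minimum over $r\in L_j$ can be placed in the side term. The same holds for the probes in START. The total is $O(\rho T^2)$ general calls, which completes the upper bounds in Theorem 1(a).

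### 4.3 Approximate Inference

Repeatedly repairing the largest gap guarantees a gap of only about $\gamma\rho_\gamma$, and this need not tend to zero with $\gamma$. We continue by repairing a random state, chosen with a bias toward large gaps. Lemma 2 shows that this repairs many other states too. The gaps are unknown, but random perturbations and test sets allow us to make the choice anyway.

**Proposition 3.** *Let $\gamma>0$ and $k=\rho_\gamma$. With $O(nk^3)$ probes, any $f$ can be compressed to a list of length $O(k^2)$ whose gap is at most $\gamma\ln(64TN^2)$ with probability at least $1-1/(4T)$.*

*Proof.* Here we let ROUND add $s_{y^*}$ even when $G(y^*)=0$. Run START and then $k+1$ rounds ROUND$(\gamma,0)$.

We claim that now $\max G\le(k+2)\gamma$. Suppose not. Gaps never increase, so by (2) each of these rounds had $G(y^*)>(k+1)\gamma$. By Lemma 1 the $k+1$ pairs $(s_{y^*},y^*)$ form a $\gamma$-matching, a contradiction.

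Next run $6k(k+2)$ rounds ROUND$(\gamma,\xi)$ with $\xi(y)=\gamma\ln E_y$. The $E_y$ are independent exponential variables of mean one, drawn afresh in each round. Define

$$\Phi=\sum_ye^{G(y)/\gamma},\qquad \nu(y)=e^{G(y)/\gamma}/\Phi.$$

Before these rounds, $\Phi\le Ne^{k+2}$.

Condition on the history before one round. We have $\xi(y)-G(y)=\gamma\ln X_y$, where the $X_y$ are independent exponential variables with rates $e^{G(y)/\gamma}$. The event that $X_{y'}\ge eX_y$ for every $y'\ne y$ has probability

$$\frac{\nu(y)}{\nu(y)+e(1-\nu(y))}\ge\frac{\nu(y)}e.$$

On this event, $y$ minimizes $m+g$ with margin at least $\gamma$, so the strict form of (2) forces $y^*=y$. Thus $\Pr[y^*=y]\ge\nu(y)/e$ for all $y$. By Lemma 2, the states served by $s_{y^*}$ have expected $\nu$-measure at least $1/(2ek)$. After the round, each of them contributes less than $e$ to $\Phi$. Therefore

$$\mathbb E[\Phi_{\rm new}]\le\Big(1-\frac1{2ek}\Big)\Phi+eN.$$

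Since $2e<6$ and $k\le N$, at the end we have $\mathbb E\Phi\le N+2e^2kN\le16N^2$. Markov's inequality and $\max G\le\gamma\ln\Phi$ finish the proof. □

Take $\gamma=\epsilon/(T\ln(64TN^2))$. Proposition 1 and a union bound over the time steps give the upper bound in Theorem 1(b).

### 4.4 The Partition Function

We now replace minima by sums. Let $P=e^{-d^\circ}$. For unknown positive weights $w$ on $\mathcal Y$, let

$$\mu(y)=\sum_sw(s)P(s,y),\qquad \bar\mu(y)=\mu(y)+w(y)e^{-d(y,y)}.$$

A *soft probe* at $y$ provides a number $\tilde\mu(y)$ and a sampler for a distribution $\pi_y$ such that $\tilde\mu(y)\pi_y(s)$ is within a factor $1\pm\eta$ of $w(s)P(s,y)$ for every $s$. Assume $\eta\le1/8$, and fix $\gamma>0$ with $e^\gamma\rho_\gamma\le2\kappa$.

The next lemma turns any upper bound on $\mu$ into an estimate whose error is a small fraction of that bound.

**Lemma 4.** *Let $u\ge\mu$ be a known function and let $0<\delta<1$. Using at most $2n\rho_\gamma$ soft probes and $O(n\kappa\eta^{-2}\ln(2N/\delta))$ samples, one can find weights $\hat w\ge0$, supported on the samples, such that with probability at least $1-\delta$ the function $\hat\mu(y)=\sum_s\hat w(s)P(s,y)$ satisfies $|\hat\mu-\mu|\le2\eta u$ everywhere.*

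*Proof.* Let $Q$ be a $\gamma$-test set for $\ln u$ from Lemma 3. It assigns to each $s$ a state $y(s)\in Q$, different from $s$, with

$$\frac{P(s,y')}{u(y')}\le e^\gamma\,\frac{P(s,y(s))}{u(y(s))}\qquad\text{for all }y'.\tag{4}$$

Probe all states of $Q$. Then draw $R=\lceil10e^\gamma\eta^{-2}\ln(2N/\delta)\rceil$ samples from $\pi_y$ for each $y\in Q$. Starting from $\hat w=0$, a sample $s$ from $\pi_y$ adds $\tilde\mu(y)/(RP(s,y))$ to $\hat w(s)$ if $y(s)=y$, and is discarded otherwise. Thus $\mathbb E\hat w(s)$ is within a factor $1\pm\eta$ of $w(s)$, and $|\mathbb E\hat\mu-\mu|\le\eta u$.

Fix $y'$. By (4) and $\tilde\mu(y)\le2u(y)$, the value $\hat\mu(y')$ is a sum of independent terms in $[0,B]$, where $B=2e^\gamma u(y')/R$. Its mean is at most $2u(y')$, so its variance is at most $2Bu(y')$. By Bernstein's inequality, it deviates from its mean by more than $\eta u(y')$ with probability at most

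$$2\exp\big(-\eta^2u(y')/(5B)\big)\le\delta/N.$$

A union bound over $y'$ completes the proof. □

**Proposition 4.** *Two soft probes and $\lceil6\Delta\rceil+4$ applications of Lemma 4, if all succeed, give $|\hat\mu-\mu|\le6\eta\bar\mu$ everywhere.*

*Proof.* Let $W=\sum_sw(s)$. Then $\mu\le e^\Delta W$ and $\bar\mu\ge e^{-\Delta}W$. For distinct $y_1,y_2$ we also have $\mu(y_1)+\mu(y_2)\ge e^{-\Delta}W$. Hence the constant function $u=2e^{2\Delta}(\tilde\mu(y_1)+\tilde\mu(y_2))$ satisfies $\mu\le u\le5e^{3\Delta}W$.

Apply Lemma 4 and replace $u$ by $\hat\mu+2\eta u$. The new function lies between $\mu$ and $\mu+u/2$. Since $2^6>e^4$, after $\lceil6\Delta\rceil+3$ such steps we have $u\le2\mu+e^{-\Delta}W\le3\bar\mu$. Apply the lemma once more. □

To estimate $Z$, put $w_1=e^{-c_1}$. Apply Proposition 4 to $w_t$ to obtain $\hat w_t$ and $\hat\mu_t$, and define

$$w_{t+1}(y)=e^{-c_{t+1}(y)}\big(\hat\mu_t(y)+w_t(y)e^{-d(y,y)}\big).$$

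As in (3),

$$w_t(s)P(s,y)=e^{-F_{1,t}(\bot,s,y)}+\sum_{j<t}\sum_r\hat w_j(r)\,e^{-F_{j+1,t}(r,s,y)}.$$

To implement a soft probe, estimate the sum over $s$ of each term with one soft call, and let $\tilde\mu(y)$ be the total. To sample from $\pi_y$, choose a term in proportion to its estimate and draw from it with one more soft call.

Each update is within a factor $1\pm6\eta$ of the exact forward update applied to $w_t$. The exact update is linear with nonnegative coefficients, so these factors multiply. A final probe with $y=\bot$ therefore estimates $Z$ within a factor $(1\pm6\eta)^T$. For $\eta=\epsilon/(12T)$ this lies within $1\pm\epsilon$.

Take $1/\delta=4T(\lceil6\Delta\rceil+4)$, so that the total failure probability is at most $1/4$. Each $\hat w_j$ has support of size at most $\ell=\tilde O(n^2\kappa T^2/\epsilon^2)$. There are $O(T(\Delta+1)n\kappa)$ probes, each costing $O(T\ell)$ calls, and these dominate the cost of sampling. This proves the upper bound in Theorem 1(c).

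## 5. Hardness for Models of Large Margin Rank

Call a $\gamma$-matching *disjoint* if no state occurs in two of its pairs. Each pair of a $\gamma$-matching shares a state with at most two others. Greedy selection therefore gives a disjoint $\gamma$-matching of size at least $\rho_\gamma/3$.

Fix a disjoint $\gamma$-matching of size $k$, with $a_i,b_i$ as in (1). Attach to pair $i$ a *cell* of two bits $(\alpha_i,\beta_i)$. Let $T=2$. Set $c_1(x_i)=a_i$ if $\alpha_i=1$, and $c_2(y_i)=b_i$ if $\beta_i=1$. All other atemporal costs equal a constant $M$, which exceeds every $a_i$ and $b_i$ and is as large as needed below.

In a *null* instance the cells are independently and uniformly $(1,0)$ or $(0,1)$. The corresponding *planted* instance changes one uniformly chosen cell $i^*$ to $(1,1)$. By (1), the sequence $(x_{i^*},y_{i^*})$ costs zero in the planted instance. Every other sequence, and every sequence in the null instance, costs at least $\gamma$.

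**Lemma 5.** *Suppose an algorithm makes at most $q$ general calls. If it is run with the same random choices on the null and planted instances, its outputs differ with probability at most $2q/k$.*

*Proof.* In any call, the objective value of a state depends on at most one bit, and is least when that bit is $1$. Call this least value *optimistic*. It does not depend on the instance.

We answer the call by scanning states in increasing order of optimistic value, with ties in the fixed order. We open the cell of each scanned state that has one. We stop at the first state whose true value equals its optimistic value, or when no states remain. No later state can be the answer, so the answer is determined by the opened cells.

In the null instance, each newly opened cell stops the scan with conditional probability at least $1/2$. So the whole run opens at most $2q$ cells in expectation. The index $i^*$ is independent of this run, and the two runs coincide unless cell $i^*$ is opened. □

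*Proof of the lower bounds in Theorem 1.* For (a), take $\gamma$ with $\rho_\gamma=\rho$. For (b), take $\gamma=2\epsilon$. In both cases choose $k\ge\rho_\gamma/3$. The only correct output on the planted instance is $(x_{i^*},y_{i^*})$, and the null run produces it with probability at most $1/k$. Thus $3/4\le(2q+1)/k$, which gives $q\ge\rho_\gamma/8-1/2$.

For (c), let $v=\kappa^{1/3}>1$ and $\gamma=2\ln v$. Then $\rho_\gamma\ge\kappa e^{-\gamma}=v$, so we may take $k=\lceil v/3\rceil<v$. In a null instance at most $k^2/4$ sequences avoid the cost $M$, and together they contribute at most $k^2/(4v^2)<1/4$ to $Z$. Hence $Z<1/4$ for large $M$. In a planted instance $Z\ge1$. Correct estimates for the two instances must differ, so the outputs differ with probability at least $1/2$. Lemma 5 gives $q\ge k/4\ge\kappa^{1/3}/12$. □

*Proof of Corollary 1.* Items 1 and 2 follow from Theorem 1 because local calls are general calls.

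For item 3 it remains to simulate soft calls by general calls. Add $\ln E_s$ to the objective of a local call, where the $E_s$ are independent exponential variables of mean one. The minimizer is then the required sample. The exponential of the minimum is an exponential variable whose rate is the required sum. So $O(\eta^{-2}\log(2/\delta))$ repetitions estimate that sum within tolerance $\eta$, except with probability $\delta$. Choose $\delta$ to make the total simulation failure probability at most $1/12$. The median of a constant number of runs restores success probability $3/4$. □

Two further results complete the picture. Both are proved in Appendix A. The first concerns sequence length. Fern observed that pruning reduced the number of SSM calls to about linear in experiments. No reduction can guarantee this.

**Theorem 2.** *Exact inference for an STM with at least $T^2$ states requires $\Omega(T^2)$ general calls.*

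The second concerns solvers that accept no transition terms at all. A *plain call* is a general call whose side term is $+\infty$ on a given list of states and zero elsewhere. We charge one plus the length of the list, since a solver that can clamp variables handles such lists with polynomial overhead (Lawler, 1972). We also allow all atemporal costs of a named state to be evaluated at unit charge.

**Theorem 3.** *Suppose $d(s,s)=0$ for all $s$. Let $D$ be the least integer such that, in each row and each column of $d$, all but at most $D$ of the off-diagonal entries are equal. With plain calls and evaluations, a total charge of $O((D+1)\rho^3T^2)$ suffices for exact inference, and $\Omega(\rho+D)-O(1)$ is necessary.*

So with an unmodified SSM solver, every row and column must be constant apart from polynomially many entries. This makes precise Fern's suggestion that STMs occupy a special position.

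## 6. Particular Transition Models

By (1), any two pairs of a disjoint $\gamma$-matching satisfy

$$d(x_i,y_j)+d(x_j,y_i)\ge d(x_i,y_i)+d(x_j,y_j)+2\gamma.\tag{5}$$

Recall also that $\rho_\gamma$ is at most three times the largest size of a disjoint $\gamma$-matching. These facts bring several familiar conditions under Theorem 1.

- **Hub models.** Suppose $d(s,y)=\min_{1\le l\le H}[u_l(s)+v_l(y)]$ for $s\ne y$, where $u_l$ and $v_l$ may take the value $+\infty$. This covers STMs, and costs that depend only on which of $H$ clusters each state belongs to. By (5), no two disjoint pairs attain their minimum at the same $l$. So $\rho\le3H$.
- **Low-rank models.** Suppose $e^{-d}$ agrees off the diagonal with a matrix of rank $R$. By (1), a disjoint $\ln(R+1)$-matching of size $R+1$ would give a submatrix that is strictly diagonally dominant after scaling, and so nonsingular. Hence $\kappa\le3R(R+1)$.
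- **Mixing models.** Suppose the off-diagonal costs lie in an interval of length $\omega$. By (5), $\rho_\gamma\le3$ for $\gamma>\omega$. So $\kappa\le3e^\omega$.

The three conditions in Corollary 1 become successively weaker, since $\rho_\gamma\le\rho$ and $\kappa\le e\rho_1$. The following models show that they are distinct, and that the last can fail.

- **Distance on a line.** Let $\mathcal Y=\{1,\dots,N\}$ and $d(s,y)=|s-y|/N$. The pairs $(3i-2,3i-1)$ give $\rho\ge\lfloor N/3\rfloor$. Inequality (5) forces $|x_i-x_j|\ge\gamma N$, so $\rho_\gamma\le3(1+1/\gamma)$. Approximate inference reduces to single-state problems, but exact inference does not.
- **One cheap variable.** Let $\mathcal Y=\{0,1\}^n$. Staying is free, changing only the first variable costs $1$, and any other change costs $2$. The pairs $(0z,1z)$ give $\rho_1\ge N/2$, while $\kappa\le3e$. The partition function takes polynomially many calls, but inference within $1/2$ takes exponentially many.
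- **Fern's counting model.** Let $d$ be a fixed $K>0$ times Hamming distance. Take the $x_i$ from a code of size $2^{\Omega(n)}$ and distance $n/4$, and obtain $y_i$ by flipping one bit of $x_i$. For large $n$ this is a $K(n/4-2)$-matching. So $\kappa=2^{\Omega(n)}$, and all three tasks need exponentially many calls.

One might guess that hub models account for all models with small $\rho$. They do not. In the *parity model*, $\mathcal Y=\mathbb F_2^n$ and staying is free. A change from $s$ to $y$ costs $1$ if $\langle s,y\rangle=1$, and $2$ otherwise.

**Proposition 5.** *The parity model has $\rho\le3(n+1)$, although every hub representation of it has $H\ge(2^n-2)/12$. If the atemporal costs are sums of rational-valued factors on a common graph of bounded treewidth, exact inference takes polynomial time.*

The proof is in Appendix A. Fern's hardness result for the counting model already holds when this graph is a path.

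## 7. Related Work

The question and the SSM framework are due to Fern (2009). Equation (3) extends the segment recursion used there and in change-point detection (Jackson et al., 2005; Killick, Fearnhead, & Eckley, 2012). Faster inference is known for transition matrices with grid structure (Felzenszwalb, Huttenlocher, & Kleinberg, 2003), mostly constant rows (Siddiqi & Moore, 2005) and low rank (Chiu, Deng, & Rush, 2021). Those methods enumerate the states. Theorem 3 shows that a condition like that of Siddiqi and Moore is necessary for plain SSM. Mixing conditions are standard in the analysis of particle filters (Del Moral & Guionnet, 2001). Multistage optimization studies particular switching costs with particular single-stage problems (Gupta, Talwar, & Wieder, 2014). We know of no earlier condition that is both necessary and sufficient for arbitrary transition costs.

Our exact algorithm is closest to the progressive exploration method of Fabiański, Pilipczuk, Siebertz, and Toruńczyk (2019). For Boolean relations, they bound the number of rounds by a triangular pattern, the semi-ladder, and obtain small witness sets from a Helly property. Proposition 2 and the first half of Lemma 3 are weighted counterparts of these ideas. Building an envelope from witnesses also appears in planning (Kaelbling, Littman, & Cassandra, 1998). Our lists resemble the representative sets of Bodlaender, Cygan, Kratsch, and Nederlof (2015), whose use of rank over $\mathbb F_2$ underlies Proposition 5. Develin et al. (2005) showed that tropical rank can be much smaller than Barvinok rank, which corresponds to our number of hubs. For games, Assos, Attias, Dagan, Daskalakis, and Fishelson (2023) bound the number of best-response calls through a scale-sensitive threshold dimension, with exponential dependence on it.

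Several tools are standard. Lemma 2 applies the weighted form of Turán's theorem (Motzkin & Straus, 1965). Sampling by perturbed minimization is the Gumbel method (Papandreou & Yuille, 2011). Lemma 4 is a form of sensitivity sampling (Langberg & Schulman, 2010), and its repeated use resembles iterative row sampling (Li, Miller, & Peng, 2013). The instances in Section 5 follow the usual planted construction for set disjointness (Razborov, 1992).

## 8. Summary

We classified the transition costs for which exact inference, approximate inference and partition function estimation reduce to polynomially many single-state problems. In each case the only obstruction is a large matching at the appropriate margin. Conditioning a segment on its two neighbors already gives the solver all the power that arbitrary side terms would, up to a polynomial. Two problems remain. One is to close the polynomial gaps for local and soft calls. The other is to determine for which succinct transition models test sets can be computed in polynomial time.

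## Appendix A. Omitted Proofs

**Proof of Theorem 2.** We may assume $T=2p+2$, since a final step with zero atemporal costs can be appended. Name states $a$, $b$, and $s_{ij}$ for $1\le i\le p$ and $p+2\le j\le2p+1$. Put $\theta=K/(2T)$ and start from the following costs.

- $c_t(a)=\theta$ for $t\le p$, and $c_t(b)=\theta$ for $t\ge p+3$.
- $c_t(s_{ij})=0$ for $i<t\le j$, except that $c_{p+1}(s_{ij})=(j-i)\theta$.
- All other atemporal costs are $4K$.

Let $S_{ij}$ hold $a$ through time $i$, then $s_{ij}$ through time $j$, and then $b$. It costs $5K/2$.

Every sequence not of this form costs at least $\theta$ more. This is clear if it pays $4K$ or changes state three times. Otherwise it consists of a run of $a$, a run of some $s_{ij}$ containing time $p+1$, and a run of $b$. The middle run is a proper subinterval of $\{i+1,\dots,j\}$, and each omitted step costs an extra $\theta$.

*The instances.* Let $\zeta=\theta/(4T)$. For each $s_{ij}$ independently, draw $z_1,\dots,z_T$ uniformly from $[0,\zeta]$, independently except that $z_i=z_j$. Add $z_t-z_{t-1}$ to $c_t(s_{ij})$, where $z_0=0$. This is the null instance. The costs of the sequences $S_{ij}$ are unchanged, and any other sequence cost moves by at most $\theta/4$.

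For the planted instance, choose one $s_{ij}$ uniformly and lower its $z_j$, but not its $z_i$, by $\tau=\zeta/(3p^2)$. Then $S_{ij}$ is the unique optimum.

*The calls.* Calls with $\lambda=0$ reveal nothing, so we ignore them. For any other call, let $v_t=\lambda_t-\lambda_{t+1}$ with $\lambda_{T+1}=0$, and let $V=\max_t|v_t|>0$. In the null instance, the noise adds

$$(v_i+v_j)z_j+\sum_{t\ne i,j}v_tz_t$$

to the value of $s_{ij}$. Planting changes this value by at most $\tau V$.

Say that the call *aims at* $s_{ij}$ if all the displayed coefficients have absolute value below $V/3$. In that case $|v_i|$ and $|v_j|$ exceed $2V/3$, and all other $|v_t|$ are below $V/3$. So a call aims at no more than one state. A state is *touched* if some call of the null run returns it or aims at it. An algorithm making $q$ calls touches at most $2q$ states.

Fix the algorithm's random choices, a state $s=s_{ij}$, and the noise of all other states. Consider the reference run in which calls are answered as if $s$ were absent. Stop it after $q$ calls, or at a call whose side term is finite only at $s$. This run does not depend on the noise of $s$. If $s$ is untouched, the null run equals the reference run.

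In that case, planting at $s$ can first change an answer only at a reference call that does not aim at $s$, and only if the null value of $s$ exceeds the minimum over the other states by an amount in $[0,\tau V]$. That value has an independent summand which is uniform on an interval of length at least $\zeta V/3$. So for each such call the event has probability at most $3\tau/\zeta=1/p^2$.

Averaging over $s$, the two runs differ with probability at most $3q/p^2$. The null run outputs the planted optimum with probability at most $1/p^2$. Hence $3/4\le(3q+1)/p^2$, and $q=\Omega(T^2)$. □

**Proof of Theorem 3.** In a local call, $d^\circ(r,s)+d^\circ(s,y)$ is constant outside a known set of at most $2D+2$ states. Evaluate those states, and exclude them in one plain call if any others remain. This simulates the local call at charge $O(D+1)$, so Theorem 1(a) gives the upper bound.

For $T=2$ an evaluation amounts to two general calls, so Theorem 1(a) also gives the lower bound in terms of $\rho$.

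Now let $D\ge1$. By reversing time if necessary, assume that the row of a state $r$ requires $D$ exceptions. Let $g=d(r,\cdot)$ on $\mathcal Y\setminus\{r\}$ and let $k=\lceil D/2\rceil$. At least $D$ values of $g$ differ from a median. So at least $k$ lie strictly on one side of it, and at least $k$ lie weakly on the other. We obtain sets $A$ and $B$ of size $k$ with $\max_Ag<\min_Bg$.

Set $c_1(r)=0$, set $c_2=-g$ on $A\cup B$, and let all other atemporal costs be a large constant. Then lower $c_2(s^*)$ by $(\min_Bg-\max_Ag)/2$ for a uniformly chosen $s^*\in A$. The unique optimum is $(r,s^*)$.

A plain call whose list is shorter than $k$ leaves some state of $B$ available. This state has the same $c_1$ as every state of $A$ and a strictly smaller $c_2$, even after the lowering. So the lowering does not affect the answer. An algorithm with total charge $q<k$ can therefore notice it only by evaluating $s^*$, and succeeds with probability at most $(q+1)/k$. Thus $q\ge3k/4-1$. □

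**Proof of Proposition 5.** *Margin rank.* By (5), at most one pair of a disjoint $\gamma$-matching costs $2$. Order the other pairs by nondecreasing $a_i$. For $j<i$, Definition 2 gives $d(x_j,y_i)>1$, so $\langle x_j,y_i\rangle=0$. The matrix of these inner products is triangular with unit diagonal over $\mathbb F_2$, so its order is at most $n$. Hence $\rho\le3(n+1)$.

*Hubs.* There are $N(N-2)/2$ ordered pairs of cost $1$. Fix one hub $(u,v)$, let $s_0$ minimize $u$, and let $y_0$ minimize $v$. Consider the pairs $s\ne y$ with $u(s)+v(y)=1$. At most $2N$ of them have $y=s_0$ or $s=y_0$. For any other, $u(s_0)+v(y)\ge d(s_0,y)\ge1$ shows that $s$ minimizes $u$, and likewise $y$ minimizes $v$.

If there is such a pair, all off-diagonal pairs in the rectangle $A\times B$ of minimizers have inner product $1$. The matrix $((-1)^{\langle s,y\rangle})$ has operator norm $\sqrt N$. Therefore $|A||B|-2N\le\sqrt{N|A||B|}$, which gives $|A||B|\le4N$. One hub thus accounts for at most $6N$ pairs of cost $1$, and $H\ge(N-2)/12$.

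*Running time.* A local call is solved by dynamic programming on a tree decomposition. The program carries four extra bits: two partial inner products, and two flags recording whether the state differs from each neighbor.

It remains to compute a polynomial-size $0$-test set for $g=-m_L$, since Proposition 2 bounds the number of rounds for any choice of test sets. Order $L$ by nondecreasing $f$. For $y\notin L$, the value $m_L(y)$ depends only on the first $s\in L$, if any, with $\langle s,y\rangle=1$. So $\mathcal Y\setminus L$ splits into at most $|L|+1$ pieces $A\setminus L$, each with $A$ an affine subspace, on which $g$ is constant.

In each piece choose a maximal linearly independent subset, and then a maximal linearly independent subset of what remains. This takes polynomial time. Indeed, the part of $A$ outside a given span is a union of at most $n$ affine subspaces, and listing polynomially many points of each finds one outside a given short list if there is one. Let $Q$ consist of all these subsets together with $L$ and $0$.

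Consider any $s$, and any $y\notin Q$ with $y\ne s$. Both subsets chosen from the piece containing $y$ are nonempty and have $y$ in their span. If $\langle s,y\rangle=1$, each contains a vector whose inner product with $s$ is $1$. The two subsets are disjoint, so whatever the value of $\langle s,y\rangle$, one of them contains a $y'\ne s$ with $d(s,y')\le d(s,y)$ and $g(y')=g(y)$. Hence $Q$ is a $0$-test set. □
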